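# On the Total Positivity of the Ordered Eigenvalue Densities for the Classical Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_1,\dots,f_M$ be the marginal densities of the ordered eigenvalues of a random matrix. For the Gaussian, uncorrelated central Wishart, null double Wishart and Cauchy ensembles, of any size and any Dyson index $\beta>0$, we prove that the kernel $f_\ell(x)$ is strictly totally positive of all orders. A linear combination of the densities therefore has no more zeros than its coefficients have sign changes. For every order $r$ with $\beta+2<r\le M$, this property can be destroyed by a uniformly small change of the weight. For $\beta=2$ we prove order three for every continuous positive weight, and order two for correlated central and uncorrelated noncentral complex Wishart matrices.

## 1. Introduction

Individual eigenvalues of random matrices serve as test statistics in multivariate analysis, as channel gains in multiple-antenna systems, and as models of energy levels in physics. Much effort has gone into computing their densities. Davis [2] showed that, for the real multivariate beta matrix, the marginal densities form a complete system of solutions of one linear differential equation. His method was extended to every $\beta$ in [3,4,5]. For complex matrices, Chiani and Zanella [1] obtained the density of an arbitrary subset of the ordered eigenvalues, and plotted all the marginals of a matrix on common axes.

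Those plots resemble a Bernstein or B-spline basis, which suggests a question. Does an arbitrary subset of $L$ marginal densities interpolate arbitrary data at arbitrary $L$ points? More precisely, is $f_\ell(x)$ totally positive as a function of the rank $\ell$ and the position $x$? For the order statistics of an i.i.d. sample the answer is yes, since their densities are Bernstein polynomials in the distribution function, up to a common factor. Eigenvalue densities are not of this form.

Some qualitative properties are known. The joint density of the roots of an uncorrelated Wishart matrix is totally positive of order two in each pair of its variables [6], and log-concavity is studied in [7]. The closest result is due to Nikeghbali [8, Th. 1.2]: for every $\beta$-ensemble with a continuous positive weight, the zeros of $\sum_\ell f_\ell(x)z^{\ell-1}$ are negative and move monotonically with $x$. By Newton's inequalities $f_\ell/f_{\ell+1}$ is then increasing, which is order two of the property in question. We know of no result of order three or more, even for the Gaussian unitary ensemble.

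Our contributions are the following.

- We prove strict total positivity of all orders, and Descartes' rule of signs, for the four classical ensembles with any $M$ and $\beta>0$. The inequalities pass, in non-strict form, to limits such as the higher Tracy–Widom laws.
- For $\beta=2$ we prove order three for an arbitrary continuous positive weight. We also prove order two for the correlated and noncentral Wishart matrices of [1], which are not $\beta$-ensembles.
- We show that no order $r>\beta+2$ holds for all weights when $M\ge r$. In particular, the order two that follows from [8] is the best possible for general weights when $\beta<1$.

We write $I=(x_-,x_+)$ for an open interval, possibly unbounded, and $\Delta(\mathbf x)=\prod_{i<j}|x_i-x_j|$. Zeros are counted with multiplicity. Since eigenvalues are listed in decreasing order, we define Wronskians by
$$W(g_1,\dots,g_L)=\det\big[(-d/dx)^{k-1}g_j\big]_{k,j=1}^L .$$

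Section 2 states the results, and Section 3 proves the main one. Applications follow in Section 4. Section 5 treats correlated matrices and arbitrary weights, and Section 6 concludes.

## 2. Main results

Let $\beta>0$, and let $\lambda_1>\dots>\lambda_M$ be points of $I$ with joint probability density function (p.d.f.)
$$f_{\boldsymbol\lambda}(\mathbf x)=K\,\Delta(\mathbf x)^\beta\prod_{i=1}^M\xi(x_i). \tag{2.1}$$
Put $m=M-1$. The weight $\xi$ is continuous and positive, and $(1+|x|)^{\beta m}\xi(x)$ is integrable. The continuous p.d.f. of $\lambda_\ell$ is denoted by $f_\ell$.

We call the following weights *classical*, and attach to each a polynomial $\sigma$. The parameters satisfy $a,b>-1$. Up to scale, $\beta=1,2,4$ give real, complex and quaternion matrices.

1. *Gaussian matrices:* $I=\mathbb R$, $\xi=e^{-x^2}$, $\sigma=1$.
2. *Uncorrelated central Wishart matrices:* $I=(0,\infty)$, $\xi=x^ae^{-x}$, $\sigma=x$.
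3. *Double Wishart matrices, null case:* $I=(0,1)$, $\xi=x^a(1-x)^b$, $\sigma=x(1-x)$. The map $x\mapsto x/(1-x)$ gives the equivalent *F form*, with $I=(0,\infty)$, $\xi=x^a(1+x)^{-a-b-2-\beta m}$, $\sigma=x(1+x)$.
4. *Cauchy matrices:* $I=\mathbb R$, $\xi=(1+x^2)^{-1-(b+\beta m)/2}$, $\sigma=1+x^2$. For $b=\beta$ and $\lambda_\ell=\cot(\theta_\ell/2)$, the angle $\theta_\ell$ is the distance from a typical point to its $\ell$th neighbour in the circular $\beta$-ensemble of size $M+1$.

**Definition 2.1.** The marginals are *strictly totally positive of order $r$* ($\mathrm{STP}_r$) if
$$\det\big[f_{i_j}(x_k)\big]_{j,k=1}^L>0 \tag{2.2}$$
for all $L\le r$, all $i_1<\dots<i_L$, and all $x_1>\dots>x_L$ in $I$. A *Chebyshev space* is an $n$-dimensional space of real analytic functions on an interval, each nonzero element of which has at most $n-1$ zeros.

The main result is the following.

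**Theorem 2.1.** *For a classical weight, any $M$ and any $\beta>0$:*

(i) *the marginals are $\mathrm{STP}_M$;*

(ii) *for real $c_1,\dots,c_M$ not all zero, the number of zeros of $\sum_\ell c_\ell f_\ell$ in $I$ is at most the number of sign changes among the nonzero $c_\ell$;*

(iii) *$W(f_{i_1},\dots,f_{i_L})>0$ on $I$ for all $i_1<\dots<i_L$, and for a constant $C>0$*
$$W(f_1,\dots,f_M)=C\,\xi^{M(M+1)/2}\,\sigma^{\beta(M^3-M)/6}. \tag{2.3}$$

*Proof.* See Section 3. ∎

The next theorem concerns the determinantal class considered in [1].

**Theorem 2.2.** *Let the ordered eigenvalues have joint p.d.f.*
$$K\det[\phi_i(x_j)]\,\det[\psi_i(x_j)]\prod_{j=1}^M\xi(x_j), \tag{2.4}$$
*where $(\phi_i)$ and $(\psi_i)$ are bases of $M$-dimensional Chebyshev spaces on $I$, $\xi$ is continuous and positive, and all $\phi_i\psi_j\xi$ are integrable. Then the marginals are $\mathrm{STP}_2$. If the two spaces coincide, the marginals are $\mathrm{STP}_3$.*

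*In particular, $\mathrm{STP}_3$ holds for (2.1) with $\beta=2$ and any weight, and $\mathrm{STP}_2$ holds for correlated central and uncorrelated noncentral complex Wishart matrices.*

*Proof.* See Section 5.1. ∎

The last theorem shows that Theorem 2.1 depends on the weight.

**Theorem 2.3.** *Let $\xi_0$ be a classical weight, let $\beta+2<r\le M$, and fix $i_1<\dots<i_r$. There are smooth compactly supported functions $h$, with $\sup|h|$ arbitrarily small, such that for the weight $\xi_0(1+h)$ the determinant $\det[f_{i_j}(x_k)]$ is negative at some $x_1>\dots>x_r$.*

*Proof.* See Section 5.2. ∎

We use two standard facts.

**(F1)** [10, Ch. XI, Th. 1.1]. Let $g_1,\dots,g_L$ be of class $C^{L-1}$ on an interval. If $W(g_1,\dots,g_k)$ has no zero for $k=1,\dots,L$, then every nontrivial combination has at most $L-1$ zeros. If these Wronskians are positive, then $\det[g_j(x_k)]>0$ for $x_1>\dots>x_L$.

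**(F2)** Fekete's lemma [11, Lemma 2.1]. Call a minor of a matrix a *flag minor* if its rows are $1,\dots,L$ for some $L$. If all flag minors with consecutive columns are positive, then all flag minors are positive.

## 3. Proof of Theorem 2.1

We first compare the marginals at the ends of $I$. We then show that they span a Chebyshev space, and finally pass to arbitrary subsets.

For $\mathbf y\in I^m$ put $P(x,\mathbf y)=\Delta(x,\mathbf y)^\beta\prod_i\xi(y_i)$. Let $D_\ell(x)$ be the set of $\mathbf y$ with exactly $\ell-1$ coordinates above $x$. Then
$$f_\ell=K\xi\,G_\ell,\qquad G_\ell(x)=\frac1{m!}\int_{D_\ell(x)}P(x,\mathbf y)\,d\mathbf y . \tag{3.1}$$

**Lemma 3.1.** *The ratio $f_{\ell+1}/f_\ell$ tends to $0$ at $x_+$ and to $\infty$ at $x_-$.*

*Proof.* For $\mathbf z\in[-\infty,\infty]^m$ let
$$q_{\mathbf z}(y)=\xi(y)\prod_j\Big(\frac{|y-z_j|}{1+|z_j|}\Big)^\beta\le(1+|y|)^{\beta m}\xi(y).$$
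The integral of $q_{\mathbf z}$ over a fixed subinterval is continuous and positive in $\mathbf z$, hence bounded below. Therefore
$$\int_x^{x_+}q_{\mathbf z}\le\varepsilon(x)\int_{x_-}^xq_{\mathbf z},$$
where $\varepsilon(x)$ does not depend on $\mathbf z$ and tends to $0$ at $x_+$. Apply this to one variable in (3.1), with $\mathbf z$ made of $x$ and the other variables. We get $\ell f_{\ell+1}\le\varepsilon(x)(M-\ell)f_\ell$. The other end is symmetric. ∎

For the rest of this section the weight is classical. Then $\tau=(\sigma\xi)'/\xi$ is a polynomial of degree at most one. Let $\tau_1=\tau'$ and $\sigma_2=\sigma''/2$. Fix $\ell$, put $u_i=1/(x-y_i)$, and define
$$H_p(x)=\frac1{m!}\int_{D_\ell(x)}u_1\cdots u_p\,P\,d\mathbf y,\qquad 0\le p\le m,$$
so that $H_0=G_\ell$. For the Wishart and double Wishart weights the next lemma is the system of [2,3,4,5]. We derive it for all four weights at once, in a form that displays the signs.

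**Lemma 3.2.** *With $H_{-1}=H_{m+1}=0$,*
$$H_p'=\frac\beta2(m-p)(p+2)H_{p+1}+p\Big(\frac{\xi'}\xi+\frac{\beta(p+1)}2\frac{\sigma'}\sigma\Big)H_p+\frac{p\,\kappa_p}{\sigma}H_{p-1}, \tag{3.2}$$
*where $\kappa_p=-\tau_1-\sigma_2\big(\beta(m+p)/2-1\big)$.*

*Proof.* Let $F=u_1\cdots u_pP$ and $\mathcal DF=\sigma(x)\partial_xF+\sum_{i\le p}\partial_{y_i}\big(\sigma(y_i)F\big)$. Writing $\sigma[s,t]$ for the divided difference, we have
$$\frac{\mathcal DF}{F}=\sum_{i\le p}\big((\beta-1)\sigma[x,y_i]+\tau(y_i)\big)+\beta\sum_{i<i'\le p}\sigma[y_i,y_{i'}]+\beta\sigma(x)\sum_{j>p}u_j+\beta\sum_{i\le p<j}\frac{\sigma(y_i)}{y_i-y_j}. \tag{3.3}$$

Each term of (3.3), multiplied by $F$, is absolutely integrable in $\mathbf y$, locally uniformly in $x$. To see this, put $g(y)=(1+|y|)^{\beta m}\xi(y)$ and $d(s,t)=|s-t|/((1+|s|)(1+|t|))\le1$. Then $P$ is at most a constant times $\prod g(y_i)$ times any chosen factors $d^\beta$ belonging to distinct pairs. The claim follows from the bounds
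$$\int_I\frac{1+|y|}{|x-y|}\,d(x,y)^\beta g(y)\,dy\le C,\qquad \int_I\frac{\sigma(y)}{|y-t|}\,d(y,t)^\beta g(t)\,dt\le C(1+|y|),$$
which hold because $\beta>0$ and $a,b>-1$.

Multiply $F$ by smooth cutoffs that remove the $\varepsilon$-neighbourhoods of the diagonals and of the finite ends of $I$, and the regions $|y_i|>1/\varepsilon$. Integrate by parts against a test function of $x$. A derivative falling on the cutoff of a pair gives at most a constant times $|F|\,|\sigma[x,y_i]|$, $|F|\,|\sigma[y_i,y_{i'}]|$, $|Fu_j|$ or $|F|\sigma(y_i)/|y_i-y_j|$, according to the type of the pair. One falling on an end cutoff gives at most $C(1+|y_i|)|F|$ with $i\le p$. These errors are integrable and live on sets shrinking to a null set, so they vanish as $\varepsilon\to0$. Hence $\sigma H_p'=\frac1{m!}\int_{D_\ell(x)}\mathcal DF\,d\mathbf y$ as distributions.

Now use
$$\sigma[x,y_i]=\sigma'(x)-\frac{\sigma_2}{u_i},\qquad \tau(y_i)=\tau(x)-\frac{\tau_1}{u_i},\qquad \sigma[y_i,y_{i'}]=\sigma'(x)-\frac{\sigma_2}{u_i}-\frac{\sigma_2}{u_{i'}}.$$
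Both $P$ and $D_\ell(x)$ are symmetric in $\mathbf y$, so in the last sum we may symmetrize in $y_i,y_j$ and use
$$\frac{u_i\sigma(y_i)-u_j\sigma(y_j)}{y_i-y_j}=\sigma(x)u_iu_j-\sigma_2 .$$
The four sums in (3.3) then contribute, in order,
$$p\big[((\beta-1)\sigma'+\tau)H_p-((\beta-1)\sigma_2+\tau_1)H_{p-1}\big],\qquad \beta\tbinom p2\big[\sigma'H_p-2\sigma_2H_{p-1}\big],$$
$$\beta(m-p)\sigma H_{p+1},\qquad \tfrac\beta2p(m-p)\big[\sigma H_{p+1}-\sigma_2H_{p-1}\big].$$
Adding them gives (3.2). Its coefficients are analytic on $I$, so the distributional solution is analytic. ∎

The key observation is that the off-diagonal coefficients of (3.2) can be taken positive. Indeed, $\kappa_p=2$ for the Gaussian weight, $\kappa_p=1$ for the Wishart weight, and $\kappa_p=b+1+\beta(m-p)/2$ for the F form and the Cauchy weight. Thus (3.2) is a totally positive differential system in the sense of Schwarz [12], whose compound-matrix argument we now use.

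**Lemma 3.3.** *The functions $f_1,\dots,f_M$ are a basis of a Chebyshev space.*

*Proof.* In case 3 we use the F form, which does not affect the number of zeros. Write (3.2) as $\mathbf H'=\mathbf A(x)\mathbf H$. The matrix $\mathbf A$ does not depend on $\ell$. By Lemma 3.1 the $G_\ell$ are linearly independent, so the $M$ choices of $\ell$ give a fundamental system.

Fix $x_0\in I$, and let $\mathbf U$ be the fundamental matrix with $\mathbf U(x_0)=\mathbf I$. Its top row $h_0,\dots,h_m$ is a basis of the span of the $G_\ell$. Fix $k$, and let $U_S$ be the minor with row set $S$ and columns $0,\dots,k$. Then
$$U_S'=\Big(\sum_{p\in S}A_{pp}\Big)U_S+\sum_{p\in S}\ \sum_{q=p\pm1,\ q\notin S}A_{pq}\,U_{(S\setminus p)\cup q}.$$
No signs appear, because replacing a row by a missing neighbour preserves the order of the rows. This linear system has nonnegative off-diagonal coefficients and nonnegative initial data, so all $U_S\ge0$ for $x\ge x_0$. For $S=\{0,\dots,k\}$ we then have $U_S'\ge(\sum_{p\in S} A_{pp})U_S$ and $U_S(x_0)=1$, so $U_S>0$.

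By (3.2), every solution satisfies
$$H_0^{(j)}=A_{01}A_{12}\cdots A_{j-1,j}\,H_j+(\text{a fixed combination of }H_0,\dots,H_{j-1}). \tag{3.4}$$
Hence $W(h_0,\dots,h_k)$ is a nonzero constant times $U_{\{0,\dots,k\}}$. By (F1), a nontrivial combination has at most $m$ zeros in $[x_0,x_+)$. Since $x_0$ is arbitrary, the lemma follows. ∎

The passage to subsets uses ideas from the theory of principal solutions of disconjugate equations [13]. We give direct proofs.

**Lemma 3.4.** *Let $\mathcal F$ be a Chebyshev space on $I$, let $0\ne f\in\mathcal F$, and let $\mathcal G\subset\mathcal F$ be a hyperplane whose elements are all $o(f)$ at one given end of $I$. Then $\mathcal G$ is a Chebyshev space.*

*Proof.* Let $\dim\mathcal F=d+1\geq 2$. For each multiset $X$ of $d$ points there is a nonzero $g_X\in\mathcal F$ vanishing on $X$, unique up to a scalar. We must show that $g_X\notin\mathcal G$.

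Suppose that $g_{Y+s}\in\mathcal G$ and $g_{Y+t}\notin\mathcal G$, where $Y$ has $d-1$ points. Divide these two functions by $\prod_{y\in Y}(x-y)$, obtaining $g$ and $h$. Every nontrivial combination of $g,h$ has at most one zero. Therefore $x\mapsto[g(x):h(x)]$ is a well-defined continuous injection of $I$ into the projective line. It maps a small neighbourhood of $s$ onto a neighbourhood of $[0:1]$. But it also tends to $[0:1]$ at the given end, because $g/h\to0$ there. This contradicts injectivity.

So if one $g_X$ lies in $\mathcal G$, then, moving one point at a time, all do. This is impossible, since the $d$-subsets of $d+1$ distinct points give a basis of $\mathcal F$. ∎

**Lemma 3.5.** *Let $g_1,\dots,g_n$ be positive functions forming a basis of a Chebyshev space on $I$. Suppose that $g_{\ell+1}/g_\ell$ tends to $0$ at $x_+$ and to $\infty$ at $x_-$. Then $W(g_{i_1},\dots,g_{i_L})>0$ for all $i_1<\dots<i_L$.*

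*Proof.* By Lemma 3.4 we may delete the first function, using $x_+$, or the last, using $x_-$. Thus every consecutive block $g_i,\dots,g_{i+L-1}$ spans a Chebyshev space. Its Wronskian has no zero, and $\det[g_{i+j-1}(x_k)]$ has constant sign on the connected set $x_1>\dots>x_L$.

Divide this determinant by $g_i(x_1)$ and let $x_1\to x_+$. The limit is the determinant of the block $g_{i+1},\dots,g_{i+L-1}$ at $x_2,\dots,x_L$, so the sign is positive by induction. Letting the points coalesce shows that the Wronskian is positive. Now apply (F2) to the matrix $[(-d/dx)^{k-1}g_j]$. ∎

We can now prove Theorem 2.1. Lemmas 3.1, 3.3 and 3.5 give the inequalities in (iii), and (F1) gives (i).

For (ii), suppose that the coefficients have $s$ sign changes. Group the terms into $s+1$ successive blocks of constant sign, and let $g_j$ be the sum of $|c_\ell|f_\ell$ over block $j$. By multilinearity all $W(g_1,\dots,g_k)$ are positive, so (F1) allows at most $s$ zeros.

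Finally, by (3.4) the full Wronskian is a constant times $\xi^M\det\mathbf U$. The trace of $\mathbf A$ is $\binom M2\xi'/\xi+\beta\binom{M+1}3\sigma'/\sigma$, so Liouville's formula gives (2.3). For the double Wishart weight, this evaluation of the fundamental determinant appears in [4, Sec. 2.1]. ∎

## 4. Some applications of Theorem 2.1

In this section the weight is classical.

### 4.1. Expected values as functions of the rank

We obtain the variation diminishing property associated with totally positive kernels [9].

**Theorem 4.1.** *If a continuous function $\varphi$ has $s$ sign changes on $I$, and all $\mathbb E|\varphi(\lambda_\ell)|$ are finite, then the sequence $\mathbb E\varphi(\lambda_1),\dots,\mathbb E\varphi(\lambda_M)$ has at most $s$ sign changes. For the Wishart weight, moreover,*
$$\det\big[\mathbb E\,\lambda_{i_j}^{s_k}\big]_{j,k=1}^L>0\qquad\text{for } i_1<\dots<i_L,\quad s_1>\dots>s_L\ge0 .$$

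*Proof.* Split $I$ into intervals $J_1>\dots>J_{s+1}$ on which $\varphi$ has constant weak sign and is not identically zero. For any $s+2$ ranks, the matrix $[\int_{J_k}|\varphi|f_{i_j}]$ has positive maximal minors by (2.2). The vector $(\mathbb E\varphi(\lambda_{i_j}))_j$ lies in its column span. Adjoining this vector and expanding the zero determinant along it shows that its entries cannot alternate in sign.

The second claim follows from Andréief's identity, (2.2), and the positivity of $\det[x_j^{s_k}]$ for $x_1>\dots>x_L>0$. ∎

### 4.2. Probability that exactly $k$ eigenvalues exceed a level

Let $E_k(x)$ be the probability that exactly $k$ eigenvalues exceed $x$.

**Theorem 4.2.** *Statements (i) and (ii) of Theorem 2.1 hold, with all orders up to $M+1$, for $E_0,\dots,E_M$.*

*Proof.* The derivative of $\sum_kc_kE_k$ is $\sum_\ell(c_{\ell-1}-c_\ell)f_\ell$. By Lemma 3.3 and Rolle's theorem, a nontrivial combination is a nonzero constant or has at most $M$ zeros. The proof of Lemma 3.1 gives $(k+1)E_{k+1}\le\varepsilon(x)(M-k)E_k$, and the symmetric bound at $x_-$. So Lemma 3.5 applies, and we conclude as before. ∎

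### 4.3. Limit laws

**Theorem 4.3.** *Take a sequence of classical ensembles, and in each one ranks $i_1<\dots<i_L$ and an increasing map $T$. Suppose that $T(\lambda_{i_j})$ converges in law to $\nu_j$ for each $j$. Then $\det[\nu_j(J_k)]\ge0$ for all disjoint intervals $J_1>\dots>J_L$ whose endpoints are not atoms of the $\nu_j$.*

*Proof.* Integrate (2.2) over $\prod_kT^{-1}(J_k)$ and pass to the limit. ∎

For every $\beta>0$, this applies to the laws of the successive points at the soft edge [14], that is, the Tracy–Widom law and its higher analogues. It also applies at the hard edge [15].

### 4.4. An explicit example

For the complex Wishart matrix with $M=3$ and $a=0$,
$$f_3=3e^{-3x},\qquad f_2=\big(6-6x+3x^2+x^3+\tfrac12x^4\big)e^{-2x}-6e^{-3x},$$
$$f_1=\big(3-6x+6x^2-2x^3+\tfrac14x^4\big)e^{-x}-f_2-f_3 .$$
Direct computation gives $W(f_1,f_2,f_3)=\frac34x^8e^{-6x}$, in agreement with (2.3).

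## 5. Results for correlated matrices and arbitrary weights

### 5.1. Proof of Theorem 2.2

Call a matrix STP if all its minors are positive. We need two more standard facts.

**(F3)** The Gantmacher–Krein theorem [11, Ch. 5]. An STP matrix has simple eigenvalues $\mu_1>\dots>\mu_M>0$. A nontrivial combination of the eigenvectors $i,\dots,j$ has at least $i-1$ sign changes when its zero entries are deleted. It has at most $j-1$, whatever signs are given to its zero entries.

**(F4)** The STP matrices of a given size form a connected set [16]. This set contains $e^{\mathbf J}$ whenever $\mathbf J$ is tridiagonal with positive sub- and superdiagonal [12].

Put $\mathbf D=\mathrm{diag}(1,-1,1,\dots)$.

**Lemma 5.1.** *Let $\mathbf A$ and $\mathbf B^{-1}$ be STP. There are $\mu_1>\dots>\mu_M>0$, numbers $\gamma_i>0$, and matrices $\mathbf P,\mathbf Q$ with columns $\mathbf P_i,\mathbf Q_i$ and first row $(1,\dots,1)$, such that $\mathbf{DP}$ and $\mathbf{DQ}$ have positive flag minors and*
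$$\operatorname{adj}(z\mathbf A+\mathbf B)=\det\mathbf B\sum_i\gamma_i\,\mathbf Q_i\mathbf P_i^T\prod_{j\ne i}(1+z\mu_j). \tag{5.1}$$

*Proof.* Let $\mathbf Q_i$ and $\mathbf P_i$ be eigenvectors of the STP matrices $\mathbf B^{-1}\mathbf A$ and $\mathbf B^{-T}\mathbf A^T$, which have the same eigenvalues $\mu_i$. A nontrivial combination of $L$ consecutive eigenvectors cannot begin with $L$ zeros, since the two counts in (F3) would then differ by at least $L$. So the flag minors with consecutive columns are nonzero, and we can normalize the first rows. The matrix $\mathbf P^T\mathbf B\mathbf Q$ is diagonal and invertible. Calling its entries $1/\gamma_i$ gives (5.1).

By continuity and (F4), the signs of these minors and of the $\gamma_i$ can be computed at $\mathbf A=\mathbf B^{-1}=e^{\mathbf J/2}$ with $\mathbf J$ symmetric. There $\mathbf P=\mathbf Q$ and $\mathbf B$ is positive definite, so $\gamma_i>0$. Also $Q_{ki}=\pi_{k-1}(\log\mu_i)$, where $\pi_{k-1}$ is a polynomial of degree $k-1$ with positive leading coefficient. The flag minors of $\mathbf{DQ}$ are thus positive by Vandermonde's formula. Hence those with consecutive columns are positive for all $\mathbf A,\mathbf B$, and (F2) completes the proof. ∎

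Fix $x_0\in I$ and put $G_\ell=f_\ell/(K\xi)$. By (F1), it suffices to show that the $G_\ell$ are $C^2$ and that their Wronskians of the stated orders are positive at $x_0$.

*Choice of bases.* In a Chebyshev space the ratio of two nonzero elements has a limit in $[-\infty,\infty]$ at $x_+$, since otherwise some combination would have infinitely many zeros. Applying Lemma 3.4 repeatedly, with $f$ of fastest growth, we get nested Chebyshev subspaces of dimensions $1,\dots,M$. In the one of dimension $j+1$ choose $w_j=(x-x_0)^j+O((x-x_0)^{j+1})$.

A nontrivial combination of $w_i,\dots,w_j$ has at most $j-i$ zeros away from $x_0$. So the Wronskian of this block has constant sign on each side of $x_0$, and that sign is the one for the powers of $x-x_0$. By (F2) and (F1), $w_j(x_0+t)$ and $(-1)^jw_j(x_0-t)$ are strictly totally positive kernels in $j$ and $t>0$, both taken increasing.

Let $\boldsymbol\phi$ and $\boldsymbol\psi$ be such bases of the two spaces, equal if the spaces coincide. Then $K>0$ in (2.4). Set
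$$\mathbf A(x)=\int_x^{x_+}\boldsymbol\phi\boldsymbol\psi^T\xi,\qquad \mathbf B(x)=\int_{x_-}^x\boldsymbol\phi\boldsymbol\psi^T\xi .$$
By Andréief's identity, $\mathbf A(x_0)$ and $\mathbf D\mathbf B(x_0)\mathbf D$ are STP. By Jacobi's formula for the minors of an inverse, so is $\mathbf B(x_0)^{-1}$.

*Generating function.* Andréief's identity also gives $\sum_kE_k(x)z^k=K\det(z\mathbf A+\mathbf B)$. Differentiating in $x$,
$$\sum_\ell G_\ell(x)z^{\ell-1}=\boldsymbol\psi^T\operatorname{adj}(z\mathbf A+\mathbf B)\,\boldsymbol\phi . \tag{5.2}$$
The derivative of $z\mathbf A+\mathbf B$ is a multiple of $\boldsymbol\phi\boldsymbol\psi^T$. For any matrix $\mathbf C$, the vectors $\operatorname{adj}(\mathbf C+t\boldsymbol\phi\boldsymbol\psi^T)\boldsymbol\phi$ and $\boldsymbol\psi^T\operatorname{adj}(\mathbf C+t\boldsymbol\phi\boldsymbol\psi^T)$ do not depend on $t$. Hence (5.2) is $C^2$, and its first two derivatives can be computed as if the adjugate were constant.

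Apply Lemma 5.1 at $x_0$, and put $p_i=\mathbf P_i^T\boldsymbol\phi$ and $q_i=\mathbf Q_i^T\boldsymbol\psi$. Up to second order at $x_0$,
$$G_\ell=\det\mathbf B(x_0)\sum_iC_{\ell i}\,\gamma_i\,p_iq_i,\qquad\text{where }\sum_\ell C_{\ell i}z^{\ell-1}=\prod_{j\ne i}(1+z\mu_j).$$

All minors of $(C_{\ell i})$ are nonnegative. Indeed, for a column set $S$ remove the common factor $\prod_{j\notin S}(1+z\mu_j)$. The remaining square coefficient matrix has determinant $\prod_{i<j\in S}(\mu_i-\mu_j)>0$, and restoring the factor multiplies it by nonnegative bidiagonal matrices. The same formula shows that $(C_{\ell i})$ is invertible, so each row set has a positive minor. By the Cauchy–Binet formula, it remains to show that the Wronskians of the functions $p_iq_i$ are positive at $x_0$.

*The Wronskians.* With $t=x_0-x$, write $p_i=1+\alpha_it+\rho_it^2+\cdots$ and $q_i=1+\tilde\alpha_it+\cdots$. The positive flag minors say that $\alpha_i$ and $\tilde\alpha_i$ increase strictly with $i$, and that $\det[1,\alpha_i,\rho_i]>0$ for any three increasing indices. So $\alpha_i+\tilde\alpha_i$ increases strictly, which is order two. If $p_i=q_i$, then
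$$\det[1,\,2\alpha_i,\,2\rho_i+\alpha_i^2]=4\det[1,\alpha_i,\rho_i]+2\det[1,\alpha_i,\alpha_i^2]>0,$$
which is order three. This last step is a confluent form of the fact that entrywise squaring preserves total positivity of $3\times3$ matrices [17].

*Wishart matrices.* We use the joint densities recalled in [1, Secs. 2 and 5]. In each of them one space consists of the polynomials of degree less than $M$.

In the correlated central case, start from the $n$-dimensional space of real exponential polynomials whose exponents, with multiplicity, are the eigenvalues of $-\boldsymbol\Sigma^{-1}$. The $n-M$ constant columns of the determinant select the functions vanishing to order $n-M$ at the origin. Such a function has at most $n-1$ real zeros, hence at most $M-1$ positive ones.

In the uncorrelated noncentral case of rank $\nu$, the second space is spanned by the polynomials of degree less than $M-\nu$ and by $\nu$ functions ${}_0F_1(a+1;\omega_jx)$ with $\omega_j>0$. Derivatives in $\omega$ replace repeated values. An element has the form $\sum_kc_kx^k/(k!\,(a+1)_k)$, where for $k\ge M-\nu$ the sequence $c_k$ is an exponential polynomial in $k$ with at most $\nu-1$ sign changes. The whole sequence has at most $M-1$ sign changes, so Descartes' rule for power series gives at most $M-1$ positive zeros. Thus both cases are of the form (2.4). ∎

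### 5.2. Proof of Theorem 2.3

The idea is that a bump of height $\varepsilon$ and width $\delta$ in the weight changes $G_\ell$ nearby by about $\varepsilon\delta^{\beta+1}$. A determinant of order $r$ at that scale detects changes of size $\delta^{r-1}$.

Fix $x_0\in I$, numbers $t_1>\dots>t_r$, and a smooth $\chi\ge0$, not identically zero, supported in $(t_2,t_1)$. Put
$$\chi_-(t)=\int_{s<t}(t-s)^\beta\chi(s)\,ds,\qquad \chi_+(t)=\int_{s>t}(s-t)^\beta\chi(s)\,ds,$$
and let $\alpha_\pm$ be their divided differences at $t_1,\dots,t_r$. Since $\chi_-$ vanishes at $t_2,\dots,t_r$ but not at $t_1$, we have $\alpha_-\ne0$.

For a smooth weight $\xi$, the function $G_\ell$ in (3.1) is smooth near $x_0$. This follows from the substitution $y\mapsto y+(x-x_0)\zeta(y)$, with $\zeta$ a cutoff equal to $1$ near $x_0$, which makes the domain and the singular factors independent of $x$. Define
$$Z_\ell=\frac1{(m-1)!}\int\Delta(\mathbf y)^\beta\prod_{j=1}^{m-1}|x_0-y_j|^{2\beta}\xi(y_j)\,d\mathbf y,$$
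where exactly $\ell-1$ of the $m-1$ variables exceed $x_0$, so that $Z_0=Z_M=0$. With rows $\ell=i_1,\dots,i_r$, set
$$R[\xi]=\det\big[G_\ell(x_0),\,G_\ell'(x_0),\dots,G_\ell^{(r-2)}(x_0),\ \alpha_-Z_\ell+\alpha_+Z_{\ell-1}\big].$$

**Lemma 5.2.** *There is a smooth compactly supported $w\ge0$ such that $R[\xi_0+sw]\ne0$ for all small $s>0$.*

*Proof.* The function $R[\xi_0+sw]$ is a polynomial in $s$, in which $s^{rm-1}$ has coefficient $R[w]$. So it suffices to find $w$ with $R[w]\ne0$.

Choose $d>0$ with $x_0\pm d\in I$. Let $w$ consist of two rescaled copies of a fixed bump, both of width $\eta$, with mass $1$ at $x_0+d$ and mass $\theta$ at $x_0-d$. Divide row $\ell$ by $G_\ell(x_0)$. Then $Z_\ell/G_\ell(x_0)$ is proportional to $1/\theta$, and nothing else depends on $\theta$. The determinant becomes $\alpha_-R_1/\theta+\alpha_+R_2$, and it is enough to show that $R_1\ne0$.

Let $\theta=1$ and $\eta\to0$. Placing $k$ points in one bump contributes a factor of exact order $\eta^{\beta k(k-1)/2}$. Hence $Z_\ell/G_\ell(x_0)$ has exact order $\eta^{-\beta(m-\ell)}$ for $\ell\le m$, and the entry with $\ell=i_1$ dominates the last column of $R_1$. The other columns converge, because $G_\ell(x)/G_\ell(x_0)$ converges with all derivatives to
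$$(1-t)^{\beta(\ell-1)}(1+t)^{\beta(M-\ell)},\qquad t=(x-x_0)/d .$$
Up to a common factor, these limits are distinct powers of $(1-t)/(1+t)$, so any subset of them has nonzero Wronskian at $x_0$. The cofactor of the dominant entry therefore has a nonzero limit, and $R_1\ne0$ for small $\eta$. ∎

Fix $\xi_1=\xi_0+sw$ with $s$ small and $R[\xi_1]\neq0$, and let $G_\ell,Z_\ell$ refer to $\xi_1$. For real $\Lambda$ put
$$\xi(y)=\xi_1(y)+\varepsilon\,\chi\Big(\frac{y-x_0}\delta\Big),\qquad \varepsilon=\Lambda\,\delta^{\,r-2-\beta}.$$
Since $r>\beta+2$, we have $\varepsilon\to0$ as $\delta\to0$. Let $\tilde G_\ell$ be (3.1) for $\xi$, and expand it in powers of $\varepsilon$ at the points $x_k=x_0+\delta t_k$. The terms of degree at least two are $O(\varepsilon^2\delta^{2\beta+2})$. Dominated convergence in the linear term gives
$$\tilde G_\ell(x_k)=G_\ell(x_k)+\Lambda\delta^{r-1}\big[Z_\ell\,\chi_-(t_k)+Z_{\ell-1}\,\chi_+(t_k)\big]+o(\delta^{r-1}).$$

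Replace the columns of $[\tilde G_{i_j}(x_k)]$ by divided differences of orders $0,\dots,r-1$. As $\delta\to0$ the perturbation survives only in the last column. Therefore
$$\frac{\det[\tilde G_{i_j}(x_k)]}{\prod_{j<k}(x_j-x_k)}\longrightarrow c_0+c_1\Lambda R[\xi_1],$$
where $c_0$ and $c_1\ne0$ do not depend on $\Lambda$. Choose $\Lambda$ to make this limit negative, and then take $\delta$ small. The resulting weight has the required form, and multiplying the columns by the positive numbers $K\xi(x_k)$ proves the theorem. ∎

## 6. Conclusions

For the classical ensembles, of any size and any $\beta>0$, every subset of the ordered eigenvalue densities spans a Chebyshev space, and the whole family obeys Descartes' rule of signs. The reason is the sign pattern of the differential system that goes back to Davis.

The largest order that holds for all weights and sizes is at most $\lfloor\beta\rfloor+2$. Together with [8], this makes it exactly two for $\beta<1$. For $\beta=2$ it is three or four. We have not decided whether $\lfloor\beta\rfloor+2$ is always attained, nor whether orders above two hold for correlated or noncentral Wishart matrices.
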